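# A Variance-Free Convergence Proof for SGD Under Probabilistic Synchronous Parallel With Independent Lags

Claude

*Autonomous unpublished manuscript*

**Abstract**—Probabilistic Synchronous Parallel (PSP) lets a worker pass a barrier after consulting a random sample of its peers. Zhao et al. state an exponential tail bound for the regret of SGD under PSP, in terms of the mean and variance of the lag. We give a short, self-contained proof in their setting of convex Lipschitz losses, bounded diameter and independent lags. One chord of the exponential function replaces Bernstein-type concentration, and the bound holds even with its variance term set to zero. When sampling gives the lags a geometric tail, the constants are bounded. When the lag also bounds the age of misplaced updates, the rate is $O(T^{-1/2})$. The published inequality contains an apparent sign error. We prove it with the sign corrected, and as printed with an explicit $O(T^{-1/2})$ term added to its offset, and we show that some such repair is necessary.

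**Index Terms**—Federated learning, barrier control, stochastic gradient descent, convergence analysis

## 1 INTRODUCTION

In federated learning, many devices of unequal speed train one model, and a barrier decides when each may continue. *Bulk Synchronous Parallel* (BSP) waits for every worker, *Asynchronous Parallel* waits for none, and *Stale Synchronous Parallel* (SSP) tolerates a fixed lag. *Probabilistic Synchronous Parallel* (PSP) [1], [2] applies the SSP test to a sample of $\beta$ workers only.

Sampling removes the fixed limit on the lag, so the convergence guarantee becomes probabilistic. Theorem 1 of Zhao et al. [1] makes three claims about the regret $R[X]$ after $T$ updates. The first reads, in our copy,

$$
\mathbb P\left(\frac{R[X]}T-\frac1{\sqrt T}\Big(\sigma L^2-\frac{2F^2}{\sigma}\Big)-q\ge\delta\right)\le \exp\left(-\frac{T\delta^2}{c+b/\delta}\right). \tag{1}
$$

Here $b\le 4PTL\sigma$ bounds the scaled lags $4PL\sigma\gamma_t$. The values $q$ and $c$ are related to the mean and variance of $\gamma_t$, but the statement does not specify them. The second claim is that $q$ and $c$ are bounded if the probability $a$ of passing a barrier test lies in $(0,1)$. The third is that, if a bound $b$ of smaller order than $T$ holds with probability $\Phi$, then on that event $R[X]/T$ converges to $O(T^{-1/2})$ with an exponential tail.

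Two details of (1) need care. The term $2F^2/\sigma$ should carry a plus sign, and a Bernstein-type denominator would be $c+b\delta/3$. We cover both signs and both denominators.

The simplification rests on one observation. The offset $q$ has room to exceed the expected cost of stale reads by a constant factor. Concentration around the exact mean is therefore unnecessary, and a first-moment estimate is enough. This gives the following results.

- We prove all three claims in the model of Section 3, using no concentration result beyond Markov's inequality. The tail bound needs independent lags and holds for every $c\ge0$. The rate also needs the lag to bound the age of misplaced updates.
- Under that age condition and geometric lag tails, we remove the hypothesis involving $\Phi$.
- We give explicit constants, with examples showing why the age condition and the repairs to the constants are needed.

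Section 2 reviews earlier analyses and Section 3 fixes the model. Section 4 contains the proofs, Section 5 evaluates the constants, and Section 6 concludes.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Gradient Descent With Stale Reads

The telescoping argument for step sizes $\sigma/\sqrt t$ is due to Zinkevich [5]. It was extended to delayed gradients in [6], and to SSP by Ho et al. [4], who compare each noisy read with a reference sequence. The same comparison underlies perturbed iterates [7], elastic consistency [8] and virtual iterates [9]. Steps 1 and 2 of our proof are a compact version of this known argument.

### 2.2 Random Lags

The closest earlier work is that of Dai et al. [3], whose framework [1] adopts. They obtain a Bernstein-type bound for SSP from the mean, variance and maximum of the staleness. For PSP, [1] names closed-form estimates of two lag moments as a key step, and defers the proof to the report [2]. We had access to the framework in [2] but not to its later proofs, so our comparison relies on [3] and on the outline in [1].

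Elsewhere, [10] treats random delays in expectation, and [11] uses Bernstein's inequality to control outstanding feedback. More recently, [12] applies Freedman's inequality to clipped asynchronous SGD, and [13] analyses sampling bias in a variant of PSP. These results concern other algorithms or other guarantees.

Our probabilistic step is the classical exponential-moment method [14] with the chord inequality used by Hoeffding [15]. The contribution is to show that this alone suffices for the PSP theorem. The usual proof of Bernstein's inequality needs the same Markov step, together with centring, a power-series estimate and a choice of exponent that depends on the variance. All three disappear here, as do the closed-form moment estimates. Table 1 compares the approaches.

**TABLE 1. Ingredients of the Regret Bounds**

| Analysis | Barrier | Lag statistics used | Probabilistic step |
|---|---|---|---|
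| Ho et al. [4] | SSP | Maximum | None |
| Dai et al. [3] | SSP | Maximum, mean, variance | Bernstein-type bound |
| Zhao et al. [1] | PSP | Maximum, mean, second moment | Bernstein-type bound |
| This paper | PSP | Maximum, mean | A chord and Markov's inequality |

## 3 PROBABILISTIC SYNCHRONOUS PARALLEL

### 3.1 True and Noisy Sequences

The $T$ updates of the $P$ workers are numbered round by round. Following [2], the true state $x_t$ and the noisy state $\tilde x_t$ satisfy

$$
x_{t+1}=x_t+u_t,\qquad \tilde x_t=x_t-\sum_{i\in\mathcal A_t}u_i+\sum_{i\in\mathcal B_t}u_i .
$$

The set $\mathcal A_t\subseteq\{1,\dots,t-1\}$ holds the missing updates, and $\mathcal B_t\subseteq\{t+1,\dots,T\}$ holds those seen early. The updates are $u_t=-\eta_tg_t$, with $g_t=\nabla f_t(\tilde x_t)$ and $\eta_t=\sigma/\sqrt t$. For a minimiser $x^*$ of $\sum_t f_t$, the regret is

$$
R[X]=\sum_{t=1}^T\big(f_t(\tilde x_t)-f_t(x^*)\big).
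$$

**A1 (Losses).** Each $f_t$ is convex and $L$-Lipschitz, so $\|g_t\|\le L$. Any two of the true states, the noisy states and $x^*$ satisfy $\frac12\|x-x'\|^2\le F^2$. The constants $L,F,\sigma$ are positive.

**A2 (Lags).** Random variables $\gamma_t\in\{0,\dots,T\}$ satisfy $|\mathcal A_t|,|\mathcal B_t|\le P\gamma_t$.

We call the reads *recent* if, in addition, $|i-t|\le P\gamma_t$ for all $i\in\mathcal A_t\cup\mathcal B_t$. The quantity $\gamma_t$ is described as a count of index differences in [1] and as a lag in [2]. A count satisfies A2, and a lag of $\gamma_t$ rounds gives recent reads. As in [1], $\gamma_t=0$ means that the two sequences agree.

**A3 (Independence).** The variables $\gamma_1,\dots,\gamma_T$ are independent.

The lags are taken to be i.i.d. in [2], [3]. We need neither identical distributions nor independence from the updates.

### 3.2 Sampling

Let $f_{\rm lag}$ and $F_{\rm lag}$ be the mass function and distribution function of a sampled worker's lag, and let $r$ be the staleness threshold. A test is passed when all $\beta$ sampled lags are at most $r$, which in this model has probability $a=F_{\rm lag}(r)^\beta$. Beyond $r$, each further unit of lag requires another test to be passed. We record this part of the model as follows.

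**A4 (Sampling).** $0<a<1$, and $\mathbb P(\gamma_t>s+1)\le a\,\mathbb P(\gamma_t>s)$ for all integers $s\ge r$.

This is weaker than prescribing a lag distribution. The distribution that we recall from [2] is

$$
\mathbb P(\gamma_t=s)=\begin{cases}S f_{\rm lag}(s),&0\le s\le r,\\ S a^{s-r},&r<s\le T,\end{cases}
\qquad S=\frac{1-a}{F_{\rm lag}(r)(1-a)+a-a^{T-r+1}}. \tag{2}
$$

Its normalising constant is exactly the $S$ of [1, Eq. (4)]. It satisfies A4, because beyond $r$ each mass is followed by one at most $a$ times as large.

## 4 CONVERGENCE ANALYSIS

We bound the regret on every execution by a weighted sum of the lags, and then bound the tail of that sum. Table 2 collects the notation.

**TABLE 2. Notation**

| Notation | Definition |
|---|---|
| $Z_t$ | Scaled lag, $4PL\sigma\gamma_t$ |
| $\Delta$ | Excess average regret, $R[X]/T-(\sigma L^2+F^2/\sigma)/\sqrt T$ |
| $w_t$ | $\min\{4/9,\,1/\sqrt t\}$ if reads are assumed recent, and $4/9$ otherwise |
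| $\nu$ | $r+2/(1-a)$ |
| $\mathcal E$, $\Phi$ | The event that $Z_t\le b$ for all $t$, and its probability |

If $b$ bounds the $Z_t$ almost surely, as $b=4PTL\sigma$ always does, then $\Phi=1$ and conditioning on $\mathcal E$ has no effect.

**Theorem 1 (Variance-free tail bound).** *Assume A1–A3. Let $b,\delta,\theta>0$, suppose $\Phi>0$, and put*

$$
q_\theta=\frac1{\theta T}\sum_{t=1}^T\big(e^{\theta Lw_t}-1\big)\,\mathbb EZ_t .
$$

*(i) We have*

$$
\mathbb P(\Delta-q_\theta\ge\delta\mid\mathcal E)\le e^{-\theta T\delta/b}. \tag{3}
$$

*For every $c\ge0$, this probability is at most $\exp\big(-\frac{T\delta^2}{c+b\delta/3}\big)$ if $\theta\ge3$, and at most $\exp\big(-\frac{T\delta^2}{c+b/\delta}\big)$ if $\theta\ge2L^2F^2$. In the latter case, given $\mathcal E$, inequality (1) holds with the sign corrected for $q=q_\theta$, and as printed for $q=q_\theta+3F^2/(\sigma\sqrt T)$.*

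*(ii) If A4 also holds, then uniformly in $T$,*

$$
q_\theta\le Q:=4PL\sigma\nu\,\frac{e^{\theta L}-1}{\theta},\qquad \frac1T\sum_{t=1}^T\mathbb EZ_t^2\le(4PL\sigma\nu)^2 .
$$

*Thus $q$ is bounded, and so is $c$ when taken to be the average variance or second moment of the $Z_t$.*

*(iii) If moreover reads are recent, then $q_\theta\le2Q/\sqrt T$. Hence, with probability at least $\Phi\,(1-e^{-\theta T\delta/b})$,*

$$
\frac{R[X]}T<\frac{\sigma L^2+F^2/\sigma+2Q}{\sqrt T}+\delta .
$$

Informally, the mean lag sets the offset, the largest lag sets the speed of decay, and the variance plays no part. The three parts correspond to the three claims of [1]. In particular, the tail in (iii) vanishes for fixed $\delta$ when $b=o(T)$. The choice $\theta=1/L$ gives $Q<7P\sigma L^2\nu$.

*Proof.* We use $\sum_{i\le m}i^{-1/2}\le2\sqrt m$, and the fact that a convex function lies below its chord:

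$$
e^{sy}\le1+(e^s-1)y\qquad(0\le y\le1). \tag{4}
$$

*Step 1: the error of a read.* Write $n=P\gamma_t$. Since $\|u_i\|\le\sigma L/\sqrt i$,

$$
\|\tilde x_t-x_t\|\le\sigma L\sum_{i\in\mathcal A_t\cup\mathcal B_t}i^{-1/2}.
$$

Indices in $\mathcal B_t$ are at least $2$, so the sum is at most $n+n/\sqrt2\le16n/9$.

For recent reads, $\mathcal B_t$ contributes at most $n/\sqrt t$, and $\mathcal A_t$ at most $3n/\sqrt t$. Indeed, $\mathcal A_1$ is empty. For $t\ge2$, the average of $i^{-1/2}$ over a final segment of $\{1,\dots,t-1\}$ is at most its average over the whole set, which is at most $2/\sqrt{t-1}\le3/\sqrt t$. As $Z_t=4\sigma Ln$, in both cases

$$
\|\tilde x_t-x_t\|\le w_tZ_t. \tag{5}
$$

*Step 2: telescoping.* Let $H_t=F^2-\frac12\|x_t-x^*\|^2\in[0,F^2]$. Expanding $\|x_{t+1}-x^*\|^2$ gives

$$
\langle g_t,x_t-x^*\rangle=\frac{H_{t+1}-H_t}{\eta_t}+\frac{\eta_t}2\|g_t\|^2
\le\frac{\sqrt t\,H_{t+1}-\sqrt{t-1}\,H_t}{\sigma}+\frac{\sigma L^2}{2\sqrt t}.
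$$

The right side sums to at most $(F^2/\sigma+\sigma L^2)\sqrt T$. By convexity and (5),

$$
f_t(\tilde x_t)-f_t(x^*)\le\langle g_t,\tilde x_t-x^*\rangle\le\langle g_t,x_t-x^*\rangle+Lw_tZ_t .
$$

Summing over $t$, we obtain on every execution

$$
T\Delta\le L\sum_{t=1}^Tw_tZ_t. \tag{6}
$$

*Step 3: the chord.* The event $\mathcal E$ restricts each $Z_t$ separately. Given $\mathcal E$, the $Z_t$ are therefore still independent and lie in $[0,b]$. Their means have not increased, since only their largest values were discarded. By (6), and (4) with $y=Z_t/b$,

$$
\mathbb E\big[e^{\theta T\Delta/b}\mid\mathcal E\big]\le\prod_{t=1}^T\Big(1+\big(e^{\theta Lw_t}-1\big)\frac{\mathbb EZ_t}b\Big)\le e^{\theta Tq_\theta/b}.
$$

Markov's inequality gives (3).

If $\theta\ge3$, then $\theta\delta/b\ge\delta^2/(c+b\delta/3)$. Suppose instead that $\theta\ge2L^2F^2$. Since $\Delta\le R[X]/T\le\sqrt2LF$, the event in (3) is empty unless $\delta^2\le\theta$, and then $\theta\delta/b\ge\delta^2/(c+b/\delta)$. For the stated values of $q$, the printed event in (1) equals the event in (3), and the corrected event is contained in it. This proves (i).

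*Step 4: sampling.* Iterating A4 gives $\mathbb P(\gamma_t>r+k)\le a^k$ for integers $k\ge0$. Thus $\gamma_t$ is stochastically dominated by $r+G$, where $G$ is geometric with $\mathbb P(G>k)=a^k$. Since $\mathbb EG^2=(1+a)/(1-a)^2$,

$$
\mathbb E\gamma_t\le(\mathbb E\gamma_t^2)^{1/2}\le r+(\mathbb EG^2)^{1/2}\le\nu .
$$

By (4) with $y=w_t$, we get $q_\theta\le Q\cdot\frac1T\sum_tw_t$. This average is at most $1$, and at most $2/\sqrt T$ for recent reads. Together with (3), this proves (ii) and (iii). ∎

The proof of the main theorem is now complete, and nothing below is needed for it. It uses the structure of the reads only through (5). It therefore also covers the normalisation of [3], in which $\|\tilde x_t-x_t\|\le\eta_tL\gamma_t$.

### 4.1 How Much More Does Sampling Give

The geometric tail makes the hypothesis on $b$ and $\Phi$ unnecessary.

**Theorem 2 (Unconditional convergence).** *Assume A1, A2 with recent reads, and A4. Let $K=4P\sigma L^2$ and $\delta>0$. Under A3,*

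$$
\mathbb P\Big(\Delta\ge\frac{2K\nu}{\sqrt T}+\delta\Big)\le\exp\Big(-\frac{(1-a)T\delta}{2K}\Big).
$$

*Without A3, the same probability is at most $\exp\big(-(1-a)\sqrt T\,\delta/(4K)\big)$.*

*Proof.* Put $\lambda=(1-a)/2$ and $Y_t=e^{\lambda(\gamma_t-\nu)}$. We have $\lambda(\nu-r)=1$ and $e^{-\lambda}-a\ge\lambda$. The domination in Step 4 then gives

$$
\mathbb EY_t\le e^{-1}\,\mathbb Ee^{\lambda G}=e^{-1}\frac{1-a}{e^{-\lambda}-a}\le\frac2e<1 .
$$

By (6), the event in question implies $M:=\prod_tY_t^{1/\sqrt t}\ge e^{\lambda T\delta/K}$. Under A3, Jensen's inequality gives $\mathbb EM\le\prod_t(\mathbb EY_t)^{1/\sqrt t}\le1$. In general, put $h=\sum_tt^{-1/2}\le2\sqrt T$. The weighted AM–GM inequality gives $\mathbb EM^{1/h}\le\sum_t\mathbb EY_t/(h\sqrt t)\le1$. Apply Markov's inequality to $M$ and to $M^{1/h}$, respectively. ∎

## 5 EVALUATION

This section examines which constants can be used in (1), and whether the qualifications in Theorem 1 can be dropped.

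### 5.1 Choice of Constants

The most direct reading of $q$ is the plain mean $\bar z=\frac1T\sum_t\mathbb EZ_t$. Assume A1–A3 and $\Phi=1$. By Theorem 1, for all $q\ge q_3$ and $c\ge0$,

$$
\mathbb P\left(\frac{R[X]}T-\frac1{\sqrt T}\Big(\sigma L^2+\frac{2F^2}{\sigma}\Big)-q\ge\delta\right)\le\exp\left(-\frac{T\delta^2}{c+b\delta/3}\right). \tag{7}
$$

Since $w_t\le4/9$ and $e^{4/3}<4$, we have $e^{3w_t}-1\le3$. Hence $q_3\le\bar z$ when $L\le1$, and $q_{3/L}\le L\bar z$ for every $L$. For identically distributed lags and recent reads, (4) also gives $q_3\le 2(e^{3L}-1)\bar z/(3\sqrt T)$.

Any upper bound on the mean may be substituted. For example, under (2),

$$
\mathbb E\gamma_t\le S\Big(r+\frac{ar}{1-a}+\frac a{(1-a)^2}\Big)\le S\Big(\frac{r(r+1)}2+\frac{a(r+2)}{(1-a)^2}\Big),
$$

which is [1, Eq. (2)]. The second-moment estimate [1, Eq. (3)] is not needed, because every $c\ge0$ is admissible.

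*Results.* Inequality (7) holds with $q=\bar z$ for every $T$ if $L\le1$. It holds for all $L$ and $T$ with $q=L\bar z$ and with $Lb$ in place of $b$. For identically distributed lags and recent reads, it holds with $q=\bar z$ and the original $b$ once $\sqrt T\ge\frac23(e^{3L}-1)$.

### 5.2 Necessity of the Qualifications

*The sign.* Take $f_t\equiv0$ and $x_1=x^*$. Then $R[X]=0$, and A1 holds for every $F$. If $q$ does not depend on $F$, the event in (1) is certain for large $F$, while the right side is less than $1$.

*Recent reads.* On the real line, take $f_t(x)=(-1)^tLx$, $\sigma=1/L$, $x_1=x^*=0$ and $T$ even. Whatever is read, $u_t=(-1)^{t+1}/\sqrt t$ and $x_t\in[0,1]$. Suppose each read at an odd $t\ge3$ misses only $u_1=1$, and all other reads are exact. All states lie in $[-1,1]$, so $F^2=2$ is admissible, and

$$
R[X]=L\sum_{j=1}^{T/2}u_{2j-1}+L\Big(\frac T2-1\Big)\ge\frac{LT}2. \tag{8}
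$$

Assumptions A1–A4 hold with $\gamma_t\equiv1$, yet the average regret does not vanish.

*The factor $L$.* Keep these losses, fix $T=400>r$, and draw the lags independently from (2). Let a read at an odd $t\ge3$ miss $u_1$ when $\gamma_t=T$, and let all other reads be exact. Reads are now recent. With some probability $\pi>0$ that does not depend on $L$, all lags equal $T$ and (8) holds. In that case

$$
\frac{R[X]}T-\frac{\sigma L^2+2F^2/\sigma}{\sqrt T}\ge\frac L2-\frac{5L}{20}=\frac L4 .
$$

But $Z_t=4P\gamma_t$ does not depend on $L$. Suppose $q,c,b$ are determined by $T$ and the distribution of the $Z_t$. Choose $\delta$ so that the right side of (7) is below $\pi$, and then choose $L\ge4(q+\delta)$. Inequality (7) fails.

*Results.* The printed sign must be corrected or absorbed into $q$. A bound on the number of misplaced updates does not by itself give a rate. Finally, (7) cannot hold for all $L$ and $T$ with the unscaled mean, variance and maximum of the $Z_t$.

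## 6 CONCLUSION

For convex Lipschitz losses, bounded diameter and independent lags, the PSP tail bound follows from a telescoping sum, a chord and Markov's inequality. A geometric lag tail bounds its constants, and recent reads give the rate $O(T^{-1/2})$. Like the analysis it simplifies, the proof works within a probabilistic model of the lags. Deriving A4 from the dynamics of a particular deployment is a separate problem, to which Theorem 2 could be applied even if the lags turn out to be dependent.
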